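# From Motif Size to Motif Variance: The Sharp Sampling Error of Graph Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphs are often compared through their motif densities, so it matters how much these densities can differ by chance. For two $n$-vertex samples and a $k$-vertex motif $F$, Azizpour, Ramezanpour and Segarra bound this sampling error by a quantity of order $\sqrt{k/n}+e(F)/n$, whatever the graphons. We replace it by the Gaussian term with the exact asymptotic variance of the given graphons, plus a remainder $2k\log(2/\eta)/n$. The bound holds for every $k\le n$ and includes the randomness of the edges. Its leading constant and the order of its remainder are both optimal. We then give a version computed from the observed graphs alone. Finally, we determine the asymptotically exact worst-case sampling error of every motif without isolated vertices, at every confidence level.

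## 1 Introduction

Graphons are a standard nonparametric model for dense networks, and motif densities are their moments (Lovász, 2012). Azizpour et al. (2025) cluster graphs by these moments to recover a mixture of graphons. Their main result, Theorem 3.1, bounds the difference of two empirical densities by a cut-distance term plus a sampling error. It reduces the classical error of order $k/\sqrt n$ (Borgs et al., 2008) to one with leading order $\sqrt{k/n}$.

That sampling error is the threshold below which an observed difference cannot be trusted, and it leaves three gaps. It ignores the graphons, although the true fluctuations can be of order $1/n$. Its edge-noise term can grow quadratically in $k$. Its leading constant is too large even for the worst graphon.

We close these gaps by conditioning on a large deviation and comparing the conditioned graph with a mixture of graphon models. Our contributions are:

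- A sampling error with the exact variance and an explicit remainder of optimal order, for all motif sizes (Theorem 3.1).
- A bound of the same form that requires no knowledge of the graphons (Theorem 3.3).
- The exact worst-case error whenever $n/k\to\infty$ (Theorem 3.4).

## 2 Preliminary

### 2.1 Graphon and motif densities

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. To sample $G$ on $[n]$, draw independent uniform variables $X_i$ and $X_{\{i,j\}}$, and join $i,j$ when $X_{\{i,j\}}\le W(X_i,X_j)$. We call $X=(X_1,\dots,X_n)$ the labels.

Let $F$ have $k$ vertices and $e(F)$ edges, with $2\le k\le n$. The empirical density $t(F,G)$ is the fraction of injective maps $V(F)\to[n]$ that preserve edges. Its mean is $t(F,W)$. The counting lemma (Lovász, 2012, Lemma 10.23) states that
$$|t(F,W_1)-t(F,W_2)|\le e(F)\,d_{\rm cut}(W_1,W_2).\tag{1}$$

**Motif variance.** The density $t(F,G)$ is the average of $H_A=t(F,G[A])\in[0,1]$ over all $k$-sets $A$. Define
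$$g(x)=\mathbb E[H_{[k]}\mid X_1=x]-t(F,W),\qquad \sigma^2(F,W)=k^2\int_0^1g^2 .$$
Bessel's inequality gives $k\int g^2\le\operatorname{Var}H_{[k]}\le 1/4$.

Throughout, $G_1,G_2$ are independent $n$-vertex samples from $W_1,W_2$. We write $\sigma_i=\sigma(F,W_i)$, $L=\log(2/\eta)$, and
$$\Delta=[t(F,G_1)-t(F,W_1)]-[t(F,G_2)-t(F,W_2)].$$

### 2.2 Existing concentration bounds

At total failure probability $\eta$, the sampling error of Azizpour et al. is
$$\sqrt{\frac{2\log(8/\eta)}{\lfloor n/k\rfloor}}+e(F)\sqrt{\frac{8\log(8/\eta)}{n(n-1)}}.\tag{2}$$

Known tools already improve on this. Let $f$ be a bounded function of the labels and edges on $r$ vertices, and let $\bar f$ be its average over ordered $r$-tuples of distinct vertices. Each independent variable occurs in at most a fraction $r/n$ of the tuples, so Finner's (1992) inequality gives
$$\log\mathbb E e^{\lambda (n/r)\bar f}\le \frac nr\log \mathbb E e^{\lambda f}\qquad(\lambda\in\mathbb R).\tag{3}$$
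This is the floor-free form of Hoeffding's (1963) bound (Wang et al., 2017; Ai et al., 2026). With Hoeffding's lemma it yields
$$\mathbb P\big(|\Delta|>\sqrt{kL/n}\big)\le\eta.\tag{4}$$

The Bernstein version of (4) involves $k\operatorname{Var}H_{[k]}$, which can exceed $\sigma^2$ by any factor. Bounds with the true variance are known for U-statistics, which have no edge randomness:

- The constants of Arcones (1995) are exponential in $k$.
- The remainder of Maurer (2019) has order $k^2L/n$.
- Minsker (2023) obtains bounds with a factor $1+o(1)$ when $kL=o(n)$.
- Minsker and Yao (2026), who also treat suprema, obtain a remainder of order $kL/n$ with an unspecified constant, provided $k^2L/n$ is small.

## 3 Methods

### 3.1 A graphon-adaptive bound

**Theorem 3.1 (Sampling error with the exact variance).** *Let $d_{\rm cut}(W_1,W_2)\le\epsilon$, $2\le k\le n$ and $0<\eta\le1/3$. With probability at least $1-\eta$,*
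$$|t(F,G_1)-t(F,G_2)|\le \underbrace{e(F)\epsilon}_{\text{cut-distance term}}+\underbrace{\sqrt{\frac{2(\sigma_1^2+\sigma_2^2)L}{n}}+\frac{2kL}{n}}_{\text{bound on }|\Delta|}.\tag{5}$$

Appendix A contains the proof. The sampling error no longer contains the factor $e(F)$. When $\sigma_1=\sigma_2=0$, as for Erdős–Rényi graphs and balanced planted partitions, it has order $k/n$ instead of $\sqrt{k/n}$. Neither of its two terms can be improved, as we show in Appendix B.

**Proposition 3.2 (Optimality).**

*(a) Fix any $F,W_1,W_2$ with $\sigma_1^2+\sigma_2^2>0$. If the square root in (5) is multiplied by a constant below $1$, the bound on $|\Delta|$ fails for small $\eta$ and large $n$.*

*(b) For every $F$ without isolated vertices, (5) fails for some $W_1=W_2$ and arbitrarily small $\eta$ if $2kL/n$ is replaced by $kL/(50n)$.*

### 3.2 A data-driven bound

In clustering the graphons are unknown. Following the idea of empirical Bernstein bounds (Maurer and Pontil, 2009), we replace $\sigma_i^2$ by the vertex jackknife (Lin et al., 2020),
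$$\hat\sigma_i^2=n\sum_{v=1}^n\big(t(F,G_i)-t(F,G_i-v)\big)^2 .$$

**Theorem 3.3 (Observable sampling error).** *Let $d_{\rm cut}(W_1,W_2)\le\epsilon$, $n\ge2k$ and $0<\eta<1$. With probability at least $1-\eta$,*
$$|t(F,G_1)-t(F,G_2)|\le e(F)\epsilon+\sqrt{\frac{2(\hat\sigma_1^2+\hat\sigma_2^2)\log(6/\eta)}{n}}+\frac{8k\log(6/\eta)}{n}.$$
*Moreover, $\mathbb E\hat\sigma_i^2\le\sigma_i^2+k^2/n$.*

Estimating the variance therefore preserves the leading constant and the order of the remainder. The proof is in Appendix C.

### 3.3 The worst case

Let $r_n(F,\eta)$ be the infimum of all $r$ such that
$$\mathbb P\big(|t(F,G_1)-t(F,G_2)|>e(F)\,d_{\rm cut}(W_1,W_2)+r\big)\le\eta$$
for every pair of graphons. This is the best quantity that could replace (2). Put
$$c_k=\sqrt2\,\Big(1-\frac1{2k}\Big)^{k-1/2},$$
which decreases from $c_2\approx0.919$ to $\sqrt{2/e}\approx0.858$.

**Theorem 3.4 (Exact worst-case error).** *For $\eta\le 1/3$ and every $F$,*
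$$r_n(F,\eta)\le c_k\sqrt{kL/n}+2kL/n .$$
*For fixed $\eta\in(0,1)$, uniformly over motifs without isolated vertices,*
$$r_n(F,\eta)=(1+o(1))\,c_k\,\Phi^{-1}(1-\eta/2)\sqrt{\frac{k}{2n}}\qquad\text{as }n/k\to\infty,$$
*where $\Phi$ is the standard normal distribution function.*

The leading constant is $\sqrt2$ in (2) and $1$ in (4), and its optimal value is $c_k$. It does not depend on the shape of the motif.

The proof, in Appendix D, combines Theorem 3.1 with an extremal inequality for i.i.d. sums. That inequality is stated by Li and Prokhorov (2024). It is closely related to the degree-square problem of Ahlswede and Katona (1978), recently treated for hypergraphs in arXiv:2612.24469. We do not claim the inequality as new, but we prove it independently so that our results do not rest on those preprints.

## 4 Conclusion

The sampling error of a motif density is governed by $\sigma(F,W)$, up to a remainder that is linear in the motif size. This parameter can be estimated from one graph, and its maximum determines the exact worst-case error. Moment-based clustering can therefore use finite-sample thresholds with the leading constant of the Gaussian limit.

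## Appendix A. Proof of Theorem 3.1

We bound the change in the mean density caused by a change of measure, first for independent labels and then for exchangeable ones. Let $\mu$ be the uniform law on $[0,1]$, let $D(\cdot\|\cdot)$ be relative entropy, and put $h=\mathbb E[H_{[k]}\mid X_1,\dots,X_k]$.

**Lemma A.1 (Independent labels).** *If $d=D(\nu\|\mu)<\infty$, then*
$$\Big|\int h\,d\nu^{k}-t(F,W)\Big|\le\sigma\sqrt{2d}+1.05\,kd .$$

*Proof.* Let $\rho=d\nu/d\mu$. For $0<s<1$, set
$$\mu_s=(1-s)\mu+s\nu,\qquad \ell_s=\frac{\rho-1}{1+s(\rho-1)},\qquad I_s=\int\ell_s^2\,d\mu_s .$$
The function $\ell_s$ is bounded and centered under $\mu_s$. Taylor's formula for $u\log u$ at $u=1$ gives $\int_0^1(1-s)I_s\,ds=d$.

The polynomial $\Theta(s)=\int h\,d\mu_s^k$ satisfies $\Theta'(0)=k\int g\,d\nu$ and
$$\Theta''(s)=\int\big(h-\tfrac12\big)\sum_{i\ne j}\ell_s(x_i)\ell_s(x_j)\,d\mu_s^k .$$
The double sum has second moment $2k(k-1)I_s^2$, so $|\Theta''(s)|\le kI_s/\sqrt2$. Hence
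$$|\Theta(1)-\Theta(0)-\Theta'(0)|\le kd/\sqrt2 .$$
Since $|g|\le1$, the entropy variational inequality and Bernstein's moment bound give
$$\Big|\int g\,d\nu\Big|\le\inf_{0<\lambda<3}\Big\{\frac d\lambda+\frac{\lambda\int g^2}{2(1-\lambda/3)}\Big\}=\frac\sigma k\sqrt{2d}+\frac d3 .$$
Finally, $1/\sqrt2+1/3<1.05$. ∎

The next step conditions on an initial segment of the labels, as in the de Finetti theorems of Brandão and Harrow (2012) and Berta et al. (2023). We average over the length of the segment with linearly decreasing weights.

**Lemma A.2 (Exchangeable laws).** *Let $P_0$ be the law of $(X,G)$. Let $P$ be invariant under vertex permutations and have a bounded density with respect to $P_0$. With $D=D(P\|P_0)$ and $N=n-k+1$,*
$$|\mathbb E_P\,t(F,G)-t(F,W)|\le\sigma\sqrt{\frac{2D}n}+1.05\,\frac{kD}n+\frac kN\sqrt{\frac D2}.$$

*Proof.* By the chain rule, $D=D_v+D_e$, where $D_v$ is the divergence of the labels and $D_e$ is the conditional divergence of the edges given the labels.

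For $0\le j<n$, let $\nu_j$ be the $P$-law of $X_{j+1}$ given $X_1,\dots,X_j$, and put $d_j=\mathbb E_PD(\nu_j\|\mu)$. Then $\sum_jd_j=D_v$. Exchangeability gives $\nu_j=\mathbb E_P[\nu_{j+1}\mid X_1,\dots,X_j]$, so $d_j$ is nondecreasing by convexity.

Fix $j<N$ and let $A=\{j+1,\dots,j+k\}$. Given $X_1,\dots,X_j$, compare the $P$-law of $(X_A,G[A])$ with the model that draws labels independently from $\nu_j$ and edges from $W$. Their expected divergence is at most
$$b_j=\sum_{i=0}^{k-1}(d_{j+i}-d_j)+\frac{k(k-1)}{n(n-1)}D_e .$$
The first term is the label part. It follows from the chain rule, because each label in $A$ has conditional law $\nu_j$.

For the edge part, convexity lets us condition on all $n$ labels. Given these, $P_0$ is a product measure on the edges. Each pair lies in a fraction $k(k-1)/(n(n-1))$ of the $k$-sets. Shearer's inequality for relative entropy therefore bounds the average divergence over $k$-sets by that fraction of $D_e$. By exchangeability, all $k$-sets contribute equally.

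Since $\mathbb E_PH_A=\mathbb E_P\,t(F,G)$, Pinsker's inequality, Lemma A.1 and Jensen's inequality give
$$|\mathbb E_P\,t(F,G)-t(F,W)|\le\sigma\sqrt{2d_j}+1.05\,kd_j+\sqrt{b_j/2}.\tag{6}$$

Take the weights $w_j=2(N-j)_+/(N(N+1))$, which sum to $1$. They decrease while $d_j$ increases, so $\sum_jw_jd_j\le D_v/n$.

Next put $e_l=d_l-d_{l-1}\ge0$. Then
$$\sum_{i=0}^{k-1}(d_{j+i}-d_j)=\sum_{l=j+1}^{j+k-1}(j+k-l)e_l,\qquad \sum_{l=1}^{n-1}(n-l)e_l\le D_v .$$
In the first identity every $l$ satisfies $N-j\le n-l$. After weighting by $w_j$, the coefficient of $e_l$ is thus at most $(n-l)k(k-1)/(N(N+1))$. It follows that $\sum_jw_jb_j\le k^2D/N^2$. Averaging (6) and using the concavity of the square root proves the lemma. ∎

**Combined bound.** Put $x=kL/n$. If $x\ge1/4$, then $\sqrt x\le2x$ and (4) suffices. Otherwise $L\ge\log6$ gives $k/n<0.14$, and so $k\sqrt L/N\le0.88x$.

We now use Marton's (1986) conditioning argument. Let $r$ be the sampling error in (5), and suppose that $\mathbb P(\Delta>r)>e^{-L}$. Conditioned on this event, the law of each labeled graph satisfies the hypotheses of Lemma A.2. Because the graphs were independent, their divergences satisfy $D_1+D_2\le L$. By Cauchy–Schwarz,
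$$r<\mathbb E[\Delta\mid\Delta>r]\le\sqrt{2(\sigma_1^2+\sigma_2^2)L/n}+1.05x+0.88x\le r,$$
a contradiction. The same argument applies to $-\Delta$, and (1) completes the proof. ∎

### A.1 Comparison with the earlier bound

The errors in (4) and (5) are deterministic, so one may use their minimum. It is always smaller than (2) by a factor of at least $\sqrt2$, and the factor is unbounded over graphons and sample sizes.

For example, take $F=K_4$ and $W_1=W_2=xy$, so that $\sigma_i^2=9/(112\cdot256)$. At $n=10^4$ and $\eta=0.05$, the errors (2), (4) and (5) are about $0.068$, $0.038$ and $0.0036$.

## Appendix B. Proof of Proposition 3.2

Group the Hoeffding components of $H_A$ by the set of vertices they involve (Janson and Nowicki, 1991). This gives an orthogonal expansion $H_A=\sum_{B\subseteq A}H^B$ with $H^{\{i\}}=g(X_i)$.

Put $\omega_j=\binom kj\mathbb E(H^{[j]})^2$, so that $k\omega_1=\sigma^2$ and $\sum_{j\ge1}\omega_j\le1/4$. Writing $(n)_j$ for the falling factorial,
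$$t(F,G)=\sum_B\frac{(k)_{|B|}}{(n)_{|B|}}H^B,\qquad v_n:=\operatorname{Var}t(F,G)=\sum_{j\ge1}\frac{(k)_j}{(n)_j}\,\omega_j.\tag{7}$$
If $X,X'$ are the labels of $G_1,G_2$, it follows that
$$\Delta=\frac kn\sum_{i=1}^n\big(g_1(X_i)-g_2(X_i')\big)+\mathcal R,\qquad \mathbb E\mathcal R^2\le\frac{k^2}{2n^2}.\tag{8}$$

**(a)** By (8), $\sqrt n\,\Delta$ converges in law to $\mathcal N(0,\sigma_1^2+\sigma_2^2)$. The claim follows because $\Phi^{-1}(1-\eta/2)\sim\sqrt{2L}$ as $\eta\to0$.

**(b)** Fix an integer $m\ge1$, and take $L=20m$, $\lambda=m/500$ and $W_1=W_2=\mathbf 1_{[0,1-\lambda/n]^2}$. Then $\sigma_i^2\le k^2\lambda/n$, so the modified error is at most $0.8\,mk/n$.

Here $t(F,G_i)=(n-N_i)_k/(n)_k$ with $N_i\sim\operatorname{Bin}(n,\lambda/n)$. On the event $\{N_1=0,N_2=m\}$ we have $\Delta=(1+o(1))mk/n$. The probability of this event tends to $e^{-2\lambda}\lambda^m/m!>e^{-7m}>\eta$. ∎

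## Appendix C. Proof of Theorem 3.3

**Lemma C.1.** *For one graph and any $u>0$, we have $\mathbb P(\sigma>\hat\sigma+3k\sqrt{u/n})\le2e^{-u}$.*

*Proof.* Put $s=\sigma/k$ and $\rho=\sqrt{u/n}$. We may assume $s>3\rho$. Let $\tau_v$ be the average of $H_A$ over $A\ni v$ minus its average over $A\not\ni v$. Then $t(F,G)-t(F,G-v)=k\tau_v/n$, so $(\hat\sigma/k)^2=\frac1n\sum_v\tau_v^2$. Define
$$C=\frac1n\sum_v\tau_vg(X_v),\qquad T=\sum_{i=1}^k\big(g(X_i)-g(X_{k+i})\big),\qquad f=(2H_{[k]}-1)T .$$
The average of $f$ over ordered $2k$-tuples is $2kC$, and $\mathbb Ef=2ks^2$.

The summands of $T$ are independent, symmetric and bounded by $1$, with variance $2s^2$. Also $|f|\le|T|$ and $ks^2\le1/4$. Using $e^{-y}-1+y\le2(\cosh y-1)$, we obtain for $0\le\lambda\le1$
$$\log\mathbb Ee^{-\lambda(f-\mathbb Ef)}\le2(\mathbb E\cosh\lambda T-1)\le2\big(e^{1.1ks^2\lambda^2}-1\big)\le2.6\,ks^2\lambda^2 .$$
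By (3), $\mathbb P(C\le s^2-y)\le\exp\big(n(1.3s^2\lambda^2-\lambda y)\big)$. For $y=2.29s\rho$ and $\lambda=y/(2.6s^2)\le1$, this is at most $e^{-u}$.

By Bernstein's inequality, except with probability $e^{-u}$,
$$\frac1n\sum_vg(X_v)^2\le s^2+\sqrt2s\rho+\rho^2/3\le(s+0.71\rho)^2 .$$
Outside both exceptional events, Cauchy–Schwarz gives
$$\frac{\hat\sigma}k\ge\frac{s(s-2.29\rho)}{s+0.71\rho}\ge s-3\rho.\qquad∎$$

Apply the lemma to both graphs with $u=\log(6/\eta)$, and apply Theorem 3.1 with failure probability $\eta/3$. The total failure probability is at most $\eta$. Replacing $\sigma_i$ by $\hat\sigma_i$ costs at most $6ku/n$, which proves the inequality.

For the last claim, $t(F,G)$ is the average of the $t(F,G-v)$, so its covariance with each of them is $v_n$. By (7),
$$\mathbb E\hat\sigma^2=n^2(v_{n-1}-v_n)=\sum_{j\ge1}\frac{jn^2}{n-j}\frac{(k)_j}{(n)_j}\,\omega_j .$$
The first term is $\sigma^2+k\omega_1/(n-1)$. Since $n\ge2k$, every later coefficient is at most $2jn(k/n)^j\le4k^2/n$. Now use $\sum_j\omega_j\le1/4$. ∎

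## Appendix D. Proof of Theorem 3.4

Put $q=1/(2k)$ and $p=1-q$.

**Lemma D.1 (cf. Li and Prokhorov, 2024).** *Let $Y_1,\dots,Y_k$ be i.i.d. copies of $Y$, with $\mathbb EY=0$ and $\mathbb EY^2=pq$. Their sum $S$ satisfies $\mathbb ES_+\le p^k/2$.*

### D.1 Deduction of the theorem

With $s=\sigma/k$, rescaling the lemma gives
$$ks^2=\mathbb E\Big[H_{[k]}\sum_{i\le k}g(X_i)\Big]\le\mathbb E\Big(\sum_{i\le k}g(X_i)\Big)_+\le\frac{s\,p^k}{2\sqrt{pq}} .$$
Hence $\sigma^2\le kc_k^2/4$, and the first claim follows from Theorem 3.1.

If $F$ has no isolated vertices and $W^*=\mathbf 1_{[0,p]^2}$, then $g=p^{k-1}(\mathbf 1_{[0,p]}-p)$. Thus $\sigma^2(F,W^*)=kc_k^2/4$.

Consider any sequence of motifs and graphon pairs with $n/k\to\infty$. Along a subsequence, $2(\sigma_1^2+\sigma_2^2)/(kc_k^2)$ tends to some $v\le1$. The independent terms in (8) are $O(k/n)$, and $\mathcal R$ is $O(k/n)$ in $L^2$. Lindeberg's theorem gives
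$$\frac{\Delta}{c_k\sqrt{k/(2n)}}\Rightarrow\mathcal N(0,v).$$
With (1), this proves the asymptotic upper bound. The pair $W_1=W_2=W^*$ has cut distance $0$ and $v=1$, which proves the lower bound. ∎

### D.2 Proof of Lemma D.1

Notation introduced below is local to this proof. Put $\beta=p-q$ and $\alpha=\beta/2$. We start from the Lagrange conditions for a maximizer, in the manner of Mattner (1993).

**Step 1: Optimality conditions.** The centered laws with variance at most $pq$ form a weakly compact, uniformly integrable set. A maximizer of $\mathbb ES_+=\mathbb E|S|/2$ therefore exists, and by scaling its variance is $pq$. We are free to replace $Y$ by $-Y$.

Write the maximum as $\kappa p/2$. The law with $\mathbb P(Y=q)=p$ and $\mathbb P(Y=-p)=q$ shows that $\kappa\ge p^{k-1}$. We must prove the reverse inequality.

Let $Z=S-Y_1$ and $\varphi(y)=\mathbb E(Z+y)_+/\kappa$. Mix the maximizer with a small amount of a centered two-point law $Y'$. By scaling, the new value is at most $(\kappa p/2)\sqrt{\text{variance}/(pq)}$. Differentiating in the mixing weight gives
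$$\mathbb E\gamma(Y')\le0,\qquad\text{where }\gamma(y)=\varphi(y)-\tfrac12(p^2+y^2).$$
Thus $\sup_{y>0}\gamma(y)/y\le\inf_{y<0}\gamma(y)/y$. Choose $p-\delta$ between these two numbers. Then, for all $y$,
$$\varphi(y)\le Q(y):=\tfrac12(p+y)^2-\delta y .$$
Taking $y=-p$ shows that $\delta\ge0$.

Since $\mathbb E\varphi(Y)=\mathbb EQ(Y)$, equality holds on the support of $Y$. At such points the convex function $\varphi$ must be differentiable. Hence, on the support,
$$\varphi(y)=Q(y),\qquad\mathbb P(Z+y>0)=\kappa(p+y-\delta),\qquad\mathbb P(Z+y=0)=0.\tag{9}$$
In particular, $Y$ is bounded and $Y\ge-p$.

Define $\psi_c(y)=\mathbb E[(Z+y+c)^2;\,Z+y>0]/\kappa$. For support points $y'\le y$,
$$\psi_c(y)-\psi_c(y')\ge2(y-y')\,Q\Big(c+\frac{y+y'}2\Big).\tag{10}$$
For $c=0$, integrate $\psi_0'=2\varphi$ and bound $\varphi$ below by its tangent at the nearer endpoint. The general case follows because $\psi_c=\psi_0+2cQ+c^2Q'$ on the support.

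**Step 2: The case $k=2$.** Choose the sign so that the largest support point $b$ is at most the absolute value of the smallest. Every support point $y\le-b$ has $Q(y)=\varphi(y)=0$, which forces $\delta=0$ and $y=-p$.

Consequently $\mathbb E[Y;Y>-b]=p\,\mathbb P(Y\le-b)$. By (9) at $b$, this reads $\kappa(p^2-b^2)/2=p(1-\kappa(p+b))$, or
$$2p/\kappa=4p^2-(p-b)^2 .$$
We have $b\le p$, and $pq=\mathbb EY^2\le pb$ gives $b\ge q$. The right side is therefore at least $2$, so $\kappa\le p$.

From now on $k\ge3$, so $q\le1/6$. Choose the sign so that $\mathbb EY^3\le0$, and put
$$\Sigma=p\beta+2k\,\mathbb EY^3 .$$

**Step 3: We show that $\Sigma\le0.2-0.8q$.** Let $\xi_i=Y_i\sqrt{2/p}$, $T=\sum_i\xi_i$ and $\chi=\operatorname{sgn}T$. Put
$$m=\mathbb E\chi,\qquad K=\mathbb E|T|=\kappa\sqrt{2p},\qquad a=-\tfrac k2\mathbb E\xi_1^3\ge0,$$
$$\Pi=k\,\mathbb E(\xi_1^2+2a\xi_1-1/k)^2=k\,\mathbb E\xi_1^4-4a^2-1/k .$$
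By (9),
$$\mathbb E[\chi\mid\xi_1]=m+K\xi_1,\qquad \mathbb E[\,|T|\mid\xi_1]=Kp+m\xi_1+K\xi_1^2/2.\tag{11}$$
Thus $\mathbb E[T|T|]=m-Ka$. By symmetrization and (10),
$$\mathbb ES_+^3=\kappa k\,\mathbb E[Y\psi_0(Y)]\ge\kappa k\,\mathbb E\Big[(Y_1-Y_2)^2Q\Big(\frac{Y_1+Y_2}2\Big)\Big].$$
The last expectation equals $p^3q+(p-\delta)\mathbb EY^3+\operatorname{Var}(Y^2)/4$. Since $|S|^3=2S_+^3-S^3$ and $m=2\kappa(p-\delta)-1$, we get
$$\mathbb E|T|^3\ge-2am+K(2p+a^2+\Pi/4).$$

Let $R=T^2-\sum_i\xi_i^2$, so that $\mathbb ER^2=2\beta$. These formulas give
$$\mathbb E[\chi R]=Ka,\qquad\mathbb E[|T|R]\ge K(\beta-a^2-\Pi/4).$$
Put $b=a/3$ and $f=|T|+b\chi$. Project $f$ onto the constants, the centered functions of a single $\xi_i$, and $R$. By (11) and Bessel's inequality,
$$1+b^2=\mathbb Ef^2\ge(K+bm)^2+(m-2bK)^2+\frac{K^2\Pi}4+\frac{(\mathbb E[fR])^2}{2\beta}.$$
The first two terms sum to at least $K^2(1+3b^2)$. The last is at least
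$$\tfrac34K\,\mathbb E[fR]-\tfrac9{32}\beta K^2\ge K^2\big(\tfrac{15}{32}\beta-\tfrac92b^2-\tfrac3{16}\Pi\big).$$
Therefore
$$(1+b^2)K^{-2}\ge1+\tfrac{15}{32}\beta-\tfrac32b^2.\tag{12}$$

From $\kappa\ge p^{k-1}$ we have $K^{-2}\le\frac12p^{-p/q}$. Moreover,
$$-\frac pq\log p=1-\sum_{j\ge1}\frac{q^j}{j(j+1)}\le1+\log(1-q/2),$$
so $K^{-2}\le1.36-0.68q$. Substituting into (12),
$$2pa^2=18pb^2\ge\frac{18(1-q)(0.10875-0.2575q)}{2.86-0.68q}\ge(0.8-1.25q)^2 .$$
After clearing the denominator, the last inequality is $0.1271-0.4373q-1.19375q^2+1.0625q^3\ge0$, which holds for $q\le1/6$. Hence
$$\Sigma=p(\beta-a\sqrt{2p})\le(1-q)(0.2-0.75q)\le0.2-0.8q .$$

**Step 4: Splitting off the lowest quantile.** Let $U=Y+p\ge0$ and $V=1-U$. Then $\mathbb EV=\mathbb EV^2=q$ and $\mathbb E[UV^2]=q\Sigma$.

Call $Y$ *low* if it lies in its lowest $q$-quantile, with ties broken by independent randomization. Write $\mathbb E_0$ and $\mathbb E_1$ for expectations given low and not low, and let $u_j=\mathbb E_0U^j$. Since $\mathbb P(V>0)\ge\mathbb EV=q$, there is $\tau\le1$ with $U\le\tau$ when low and $U\ge\tau$ otherwise.

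The moment identities give $p\,\mathbb E_1V=qu_1$ and $p\,\mathbb E_1V^2=q(2u_1-u_2)$. Thus
$$\Sigma-(u_1-2u_2+u_3)=\frac pq\,\mathbb E_1[UV^2]\ge\tau(2u_1-u_2)\ge2u_2-u_3 .$$
So $u_1\le\Sigma$, and both $z=u_1-u_2$ and $d=\Sigma-z$ are nonnegative.

Draw $U'$ from the low law of $U$ and, independently, $V'$ from the non-low law of $V$. Put $\ell=1-U'-V'\ge0$ and $r=U'-V'$. Expanding,
$$p\,\mathbb E\ell=p-u_1,\qquad p\,\mathbb E[\ell r]=z,\qquad p\,\mathbb E[\ell r^2]=qd+u_2-u_3 .$$
Apply (10) with $y=q-V'$ and $y'=U'-p$, whose difference is $\ell$ and whose midpoint is $r/2-\alpha$. Since $\mathbb E\psi_c-\mathbb E_0\psi_c=p(\mathbb E_1\psi_c-\mathbb E_0\psi_c)$ and $u_2\ge u_3$,
$$\mathbb E\psi_0-\mathbb E_0\psi_0\ge\tfrac14(p+z+qd-u_3)+\delta\big(\beta(p-u_1)-z\big),\tag{13}$$
$$\mathbb E\psi_\alpha-\mathbb E_0\psi_\alpha\ge p^3-p^2u_1+(p-\delta)z+\tfrac14qd.\tag{14}$$
Also, $\mathbb ES_+^2=\kappa k\,\mathbb E[YQ(Y)]$ gives
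$$\mathbb E\psi_0=\frac{p+\Sigma}4-\frac{\delta p}2,\qquad \mathbb E\psi_\alpha=p^3+\frac\Sigma4-\delta\Big(\frac p2+\alpha^2\Big).\tag{15}$$

The inequality $\psi_{-U/2}(Y)\ge0$ yields $\mathbb E_0\psi_0\ge u_3/4+\delta(pu_1-3u_2/4)$. Together with (13) and (15), this gives
$$pd/4\ge\delta(2p^2-p/2-pu_1+u_2/4).$$
By Step 3, $d\ge2\delta(2.6-2.4q)\ge4\delta$. Since $p/2+\alpha^2=\frac34-\frac32q+q^2\le0.3(2.6-2.4q)$, we conclude that
$$2\delta(p/2+\alpha^2+z)\le0.3d+\Sigma z/2.\tag{16}$$

**Step 5: Conclusion.** Let $M$ be the number of low summands, and put $J=\mathbb E[(S+\alpha)^2\mid M=0]$. The conditional mean of $S+\alpha$ is $p-u_1/(2p)>0$, so $J>0$. Adding the conditional variance gives
$$2pJ=2p^3+2qu_1-u_2+\frac{\beta u_1^2}{2p}.$$
By (14) and (15), and then by (16) and $u_1\le\Sigma=d+z$,
$$\begin{aligned}4\big(\mathbb E\psi_\alpha-\tfrac12\mathbb E_0\psi_\alpha-pJ\big)&\ge\frac{\Sigma+qd}2-2qz-2q^2u_1-\frac{\beta u_1^2}p-2\delta\Big(\frac p2+\alpha^2+z\Big)\\&\ge d\big(0.2-\Sigma+\tfrac q2-2q^2\big)+z\big(0.5-2q-2q^2-1.5\Sigma\big).\end{aligned}$$
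Both brackets are nonnegative by Step 3 and $q\le1/6$.

Finally, take expectations in the pointwise inequality
$$\mathbf 1_{\{S>0\}}(S+\alpha)^2(1-M)\le\mathbf 1_{\{M=0\}}(S+\alpha)^2 .$$
Since $kq=1/2$, we obtain
$$\kappa pJ\le\kappa\big(\mathbb E\psi_\alpha-\tfrac12\mathbb E_0\psi_\alpha\big)\le p^kJ .$$
Hence $\kappa\le p^{k-1}$. ∎

## Appendix E. Scope and Limitations

**Other statistics.** The bounds on $|\Delta|$ use only that $H_A$ is a symmetric $[0,1]$-valued function of the labels and edges in $A$. They therefore also hold for induced densities and for bounded U-statistics of any order. If non-injective homomorphisms are counted, add $\binom k2/n$ to the error.

**Dependent samples.** Our two-graph bounds assume independence, which (2) does not need. Taking $W_2=0$ in the bound on $|\Delta|$ gives a one-graph inequality, and a union bound then covers dependent graphs.

**What is optimal.** The optimality statements concern the sampling error for one motif. The cut-distance term is unchanged, and the numerical constants $2$ and $8$ in the remainders are not claimed to be best possible.
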